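# Geometric PCA of images at a fixed noise level

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric PCA estimates the main modes of deformation of a set of images. Bigot, Gouet and López proved its consistency when the number $n$ of images grows and the noise level $\epsilon$ tends to zero. We show that, under their identifiability assumptions, the modes can be recovered at every fixed noise level, with unknown noise covariance. For regular analytic models, including generic diffeomorphic ones, we obtain the rate
$$n^{-1/2}+\exp\{-c\log n/\log(1+\epsilon^2\log n)\}$$
when the template, the law of the deformations and the noise covariance are all unknown. The template need only be square-integrable. For translations this rate is optimal up to the value of $c$, and we find the exact constant whenever $\epsilon^2\log n\to\infty$.

*Keywords:* Geometric variability; Principal component analysis; Deformable models; Deconvolution; Minimax rates.

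*AMS classifications:* Primary 62H25; secondary 62H35, 62C20.

## 1 Introduction

Images of one kind of object, such as handwritten digits or brain scans, differ both in intensity and in shape. Geometric PCA, proposed by Bigot, Gouet and López [BGL13], describes the variations in shape by registering the images and applying a PCA to the fitted deformation parameters. In their model, each image is a template $f$, deformed according to a random parameter $V$ and corrupted by Gaussian noise of size $\epsilon$. The target is the covariance operator $K$ of $V$.

Theorems 3.1 and 3.3 of [BGL13] give consistency as $n\to\infty$ and $\epsilon\to0$. When $f$ is known, their Theorem 3.2 bounds the error by a quantity of order $\epsilon^{1/2}+n^{-1/2}$. The assumptions of these theorems are checked there for translations only.

In this paper we show that the condition $\epsilon\to0$ can be removed by changing the estimator. Put
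$$k_{n,\epsilon}=\frac{\log n}{\log(1+\epsilon^2\log n)}.$$
This quantity is at least $\epsilon^{-2}$, and it is equivalent to $\log n/\log\log n$ for fixed $\epsilon$. We prove three results.

- In the general setting of [BGL13], $K$ can be estimated consistently at every fixed noise level (Theorem 3.1).
- In regular analytic models, $K$ can be estimated at the rate $n^{-1/2}+e^{-ck_{n,\epsilon}}$, with unknown template and unknown noise covariance (Theorem 3.2).
- For translations of norm at most $\mu<1/4$, the minimax risk at fixed noise is $\tan(\pi\mu/2)^{(2+o(1))\log n/\log\log n}$ (Theorem 3.3).

### 1.1 PCA in a Hilbert space

We identify Hilbert–Schmidt operators with tensors and write $\|\cdot\|$ for their norm. A centered law $\nu$ has covariance $K_\nu=\int v\otimes v\,d\nu(v)$.

Let $K$ and $\hat K$ be covariance operators with ordered eigenpairs $(\kappa_\lambda,\phi_\lambda)$ and $(\hat\kappa_\lambda,\hat\phi_\lambda)$, and let $\delta_\lambda=\inf_{\lambda'\ne\lambda}|\kappa_\lambda-\kappa_{\lambda'}|$. The inequalities of Weyl and Davis–Kahan (see [BGL13, Theorem A.1]) give
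$$|\hat\kappa_\lambda-\kappa_\lambda|\le\|\hat K-K\|,\qquad \sin(\hat\phi_\lambda,\phi_\lambda)\le 2\|\hat K-K\|/\delta_\lambda .$$
We therefore state all results for $\|\hat K-K\|$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, on $\epsilon\le\epsilon_0$, or on a polynomial degree.

### 1.2 Organization of the paper

Section 2 defines the estimators and discusses earlier work. Section 3 states the results, and Section 4 comments on their scope. The proofs are in Appendices A to C.

## 2 Geometric PCA with deconvolution

### 2.1 Deformation operators

Let $\mathcal H=L^2(\Omega)$. Let $\mathcal V$ be a separable Hilbert space and $\mathcal V_\mu$ its closed ball of radius $\mu$. A deformation operator assigns to each $v\in\mathcal V$ a homeomorphism $\varphi(v,\cdot)$ of $\Omega$, with $\varphi(0,\cdot)$ the identity. We write
$$A_vf=f\circ\varphi^{-1}(v,\cdot),\qquad B_vf=f\circ\varphi(v,\cdot).$$
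We assume that $v\mapsto A_vf$ is measurable and that, for some $C_\mu\ge1$,
$$\|A_vf\|\le C_\mu\|f\|,\qquad \|B_vf\|\le C_\mu\|f\|\qquad(v\in\mathcal V_\mu,\ f\in\mathcal H).\tag{2.1}$$
The first bound is part of the $\mu$-regularity of [BGL13], whose proofs use both.

We call $\varphi$ *analytic* if $\Omega=\mathbb R^d/\mathbb Z^d$, $\mathcal V=\mathbb R^p$, the map $(v,x)\mapsto\varphi(v,x)$ is real-analytic, and each $\varphi(v,\cdot)$ is a diffeomorphism. There are two main examples.

*Translations:* $\mathcal V=\mathbb R^d$ and $\varphi(v,x)=x+v$.

*Flows of stationary vector fields:* $\mathcal V$ is a finite-dimensional space of real-analytic vector fields on the torus, and $\varphi(v,\cdot)$ is the flow of $v$ at time one.

For $\theta=(f,\nu,S)$, let $P_\theta$ be the law of $A_Vf+\xi$, where $V\sim\nu$ and $\xi\sim\mathcal N(0,S)$ are independent.

### 2.2 Registration

For images $y_1,\dots,y_n$ and $\mathbf v\in\mathcal V_\mu^n$, the criteria of [BGL13] are
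$$M^t(\mathbf v,\mathbf y)=\frac1n\sum_i\|B_{v_i}y_i-f\|^2,\qquad M^g(\mathbf v,\mathbf y)=\frac1n\sum_i\Big\|B_{v_i}y_i-\frac1n\sum_jB_{v_j}y_j\Big\|^2 .$$
Template registration, which requires $f$, minimizes $M^t$ over $\mathcal V_\mu^n$. Groupwise registration minimizes $M^g$ over a given set $\mathcal U\subset\mathcal V_\mu^n$. We allow an error $1/n$ in these minimizations. Geometric PCA diagonalizes the empirical covariance of the fitted parameters.

### 2.3 Two estimators of the covariance operator

Let $P_n$ be the empirical law of the observed images $Y_1,\dots,Y_n$, and let $\mathcal W_2$ be the quadratic Wasserstein distance on $\mathcal H$. Fix an orthonormal basis of $\mathcal H$. Let $\mathcal C$ be the countable set of pairs $(Q,S)$, with $Q$ a finitely supported law and $S$ a covariance operator, that are described in this basis by finitely many rational numbers.

**Definition 2.1** (Deconvolved geometric PCA). *Put $R_n=C_\mu^2\{1+(n^{-1}\sum_i\|Y_i\|^2)^{1/2}\}$.*

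1. *Among the pairs in $\mathcal C$ with $Q$ supported in the ball of radius $R_n$, let $(\hat Q,\hat S)$ minimize $\mathcal W_2(Q*\mathcal N(0,S),P_n)$ up to $1/n$.*
2. *Draw $\tilde X_1,\dots,\tilde X_n$ independently from $\hat Q$.*
3. *Register these images, and let $\hat K_n$ be the empirical covariance of the fitted parameters.*

The second estimator is for analytic operators. It depends on $\sigma,\rho>0$ and on integers $m,k\ge1$. Let $\mathcal E=\mathcal E_\sigma$ be the completion of $\mathcal H$ for the norm
$$\|x\|_{\mathcal E}^2=\sum_{l\in\mathbb Z^d}e^{-2\sigma|l|}|\hat x(l)|^2.$$
Let $\Pi x\in\mathbb R^m$ be the first $m$ coordinates of $x$ in the real trigonometric basis, and put
$$F_f(v)=\Pi A_vf,\qquad M_f=F_f(\mathcal V_\mu).$$
For $M\subset\mathbb R^m$, let $M^\rho$ be its open $\rho$-neighborhood in $\mathbb C^m$.

Let $\mathcal K=\mathbb R\oplus\mathcal E\oplus(\mathcal E\otimes\mathcal E)$ and $\psi(x)=(1,x,x\otimes x)$. Spaces are complexified when needed, and inner products are then extended bilinearly. To a holomorphic $\mathcal K$-valued function $q$ we associate a *test function* and a norm,
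$$G_q(x)=\langle q(\Pi x),\psi(x)\rangle,\qquad \|q\|_{f,\rho}=\sup_{M_f^\rho}\|q\| .$$
Fix a sequence $(h_j)_{j\ge1}$ of trigonometric polynomials that is dense in $\mathcal H$, and define
$$d_0(P,P')=\sum_{j\ge1}2^{-j}\Big|\int e^{i\langle h_j,y\rangle}d(P-P')(y)\Big|,$$
$$d_{f,\rho}(P,P')=\sup\Big\{\Big|\int G_q\,d(P-P')\Big|:\ q\text{ a polynomial of degree}\le k,\ \|q\|_{f,\rho}\le1\Big\}.$$

**Definition 2.2** (Minimum distance geometric PCA). *Given a parameter set $\Xi$, let $(\hat f,\hat\nu,\hat S)$ minimize*
$$d_0(P_n,P_\theta)+d_{f,\rho}(P_n,P_\theta)$$
*over $\theta=(f,\nu,S)\in\Xi$, and put $\hat K_n=K_{\hat\nu}$.*

### 2.4 Related methods for analyzing geometric variability

Registration gives biased estimates of the template at fixed noise [DATP17, MHP17], and bootstrap corrections are proposed in [MHP17]. The law of random shifts is estimated in [CL09] as the number of observations per curve grows, which amounts to $\epsilon\to0$.

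The fixed-noise results that we know of assume much more about the model. In [AAT07] the deformations are Gaussian, the template is finite-dimensional and the noise is white. Moment methods for multireference alignment [ABL+19, BEK+26] treat finite-dimensional signals under a group action, with isotropic noise. We know of no earlier fixed-noise consistency theorem or minimax rate for $K$ in the model of [BGL13].

Several of our tools come from other problems.

- Minimum distance deconvolution with an unknown Gaussian variance is studied on the line in [SVB10]. Unknown noise in finite dimension is treated in [GLL22] and, for signals on a sphere, in [CG22].
- Estimation through polynomial approximation, with lower bounds by moment matching, follows [LNS99, CL11].
- Fitting a mixing law to estimated moments, and the $\chi^2$ bound of Appendix C, follow [WY20].
- Bounds of the form $n^{-c/\log\log n}$ occur for analytic functions of a scalar parameter in [KPT26]. Exponentially small bias is obtained for panel models in [BDPW26].

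The additional difficulty here is that the function to be averaged depends on an unknown template, and the noise has an unknown covariance operator. Both are infinite-dimensional. Proposition A.1 removes them without loss in the form of the rate. Its main step uses a test function that vanishes on two candidate families of deformed templates at once.

## 3 Consistency and rates in statistical deformable models

We consider the model
$$Y_i=A_{V_i}f+\epsilon W_i,\qquad i=1,\dots,n,\tag{3.1}$$
where

- $f\in\mathcal H$ is the template;
- the $V_i$ are independent, with an unknown centered law $\nu$ on $\mathcal V_\mu$;
- the $W_i$ are independent copies of a centered Gaussian element $W$ of $\mathcal H$, independent of the $V_i$, with unknown covariance and $\mathbb E\|W\|^2\le1$.

Thus $Y_i\sim P_{(f,\nu,S)}$ with $\operatorname{tr}S\le\epsilon^2$. We write $K=K_\nu$ and fix an arbitrary $\epsilon_0<\infty$.

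### 3.1 Case of general deformation operators

Put $\bar d^{\,2}(\mathbf u,\mathbf v)=n^{-1}\sum_i\|u_i-v_i\|^2$ and $D^g(\mathbf u,\mathbf v)=M^g(\mathbf u,(A_{v_i}f)_i)$. Following [BGL13, Definition 3.3], the model is *$g$-identifiable* if there are measurable maps $\mathbf u^*:\mathcal V_\mu^n\to\mathcal U$ with the following two properties.

- For each $\eta>0$ there is $c_\eta>0$, independent of $n$ and $\mathbf v$, such that $D^g(\mathbf u,\mathbf v)-D^g(\mathbf u^*(\mathbf v),\mathbf v)>c_\eta$ whenever $\mathbf u\in\mathcal U$ and $\bar d^{\,2}(\mathbf u,\mathbf u^*(\mathbf v))>\eta$.
- $\bar d(\mathbf u^*(\mathbf V),\mathbf V)\to0$ in probability.

**Theorem 3.1.** *Assume (2.1), and let $\hat K_n$ be given by Definition 2.1. Suppose that either*

*(a) template registration is used, and $v\mapsto A_vf$ is injective on $\mathcal V_\mu$ with continuous inverse; or*

*(b) groupwise registration is used, and the model is $g$-identifiable.*

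*Then, for every $\eta>0$,*
$$\lim_{n\to\infty}\ \sup_{0\le\epsilon\le\epsilon_0}\mathbb P\big(\|\hat K_n-K\|>\eta\big)=0 .$$

**Remark 3.1.** Conditions (a) and (b) are those of Theorems 3.1 and 3.3 of [BGL13]. The space $\mathcal V$ may be infinite-dimensional, and the estimator uses neither $\epsilon$ nor $\epsilon_0$. If $v\mapsto\varphi^{-1}(v,\cdot)$ is continuous and $\delta_\lambda>0$, the mode $\varphi^{-1}(\sqrt{\kappa_\lambda}\phi_\lambda,\cdot)$ is also estimated consistently, up to the sign of $\phi_\lambda$.

### 3.2 Case of analytic deformation operators

Let $\varphi$ be analytic. Define the distribution $L_vu=\frac{d}{dt}A_{v+tu}f|_{t=0}$ and the tangent space $T_v=L_v(\mathcal V)$.

**Definition 3.1** (Regular class). *Let $\Theta$ be a set of pairs $(f,\nu)$, with $\nu$ centered on $\mathcal V_\mu$, that is compact for the weak topologies. It is identifiable if the law of $A_Vf$ determines $(f,\nu)$ in $\Theta$. It is regular if, in addition, each of its elements satisfies the following conditions.*

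*(i) The map $v\mapsto A_vf$ is injective on $\mathcal V_\mu$, and $L_v$ is injective for each $v\in\mathcal V_\mu$.*

*(ii) If $u:\operatorname{supp}\nu\to\mathcal V$ is continuous, $\int u\,d\nu=0$, and $B_vL_vu(v)$ does not depend on $v$, then $u=0$.*

*(iii) A quadratic form on the trigonometric polynomials that vanishes on the annihilator of $T_v$ for every $v\in\operatorname{supp}\nu$ is zero.*

Condition (ii) says that centering fixes the template to first order. Condition (iii) says that the tangent spaces turn enough to distinguish noise from deformation. We put
$$\Xi_\epsilon=\Theta\times\{S\ge0:\operatorname{tr}S\le\epsilon^2\}.$$

**Theorem 3.2.** *Let $\varphi$ be analytic and $\Theta$ regular. There are $\sigma,\rho,m,c_0,c,C$, depending only on $\varphi,\mu,\Theta,\epsilon_0$, with the following property. For $n\ge2$ and $0<\epsilon\le\epsilon_0$, the estimator of Definition 2.2 with $\Xi=\Xi_\epsilon$ and $k=\max(1,\lfloor c_0k_{n,\epsilon}\rfloor)$ satisfies*
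$$\sup_{\theta\in\Xi_\epsilon}\mathbb E\|\hat K_n-K\|\le C\big(n^{-1/2}+e^{-ck_{n,\epsilon}}\big).$$

**Remark 3.2.** The term $\epsilon^{1/2}$ of [BGL13, Theorem 3.2] is replaced by one that is at most $e^{-c/\epsilon^2}$ and that tends to zero with $n$. The proof shows that (ii) can be dropped when $f$ is known, and that (iii) can be dropped when $S$ is known.

The theorem applies to diffeomorphic deformations. Let $U_\mu$ be the uniform law on $\mathcal V_\mu$.

**Proposition 3.1.** *Let $\varphi$ be the flow operator of Section 2.1. For every $f_0$ in a dense open subset of $\mathcal H$, there are $r_0,\mu_0>0$ such that*
$$\{(f,\nu):\ \|f-f_0\|\le r_0,\ \nu\text{ centered on }\mathcal V_\mu,\ \nu\ge\gamma U_\mu\}$$
*is regular for all $0<\mu\le\mu_0$ and $0<\gamma<1$.*

### 3.3 Translation operators

Let $\alpha_j(f)=\int f(x)e^{-2\pi ix_j}dx$. Fix $a>0$, $R^2\ge2da^2$, $0<\mu<1/4$ and $0\le\gamma<1$, and let
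$$\Theta=\{(f,\nu):\ \|f\|\le R,\ \min_j|\alpha_j(f)|\ge a,\ \nu\text{ centered on }\mathcal V_\mu,\ \nu\ge\gamma U_\mu\}.$$
For comparison, the groupwise result of [BGL13] assumes $\alpha_j(f)\neq0$ and $\mu<1/12$.

**Lemma 3.1.** *This class is identifiable, and it is regular if $\gamma>0$.*

Let $\mathcal R(n,\epsilon)=\inf_{\hat K}\sup_{\theta\in\Xi_\epsilon}\mathbb E\|\hat K-K\|$, where the infimum is over all estimators.

**Theorem 3.3.** *(i) If $\gamma>0$, then for all $n\ge2$ and $0<\epsilon\le\epsilon_0$,*
$$c\big(n^{-1/2}+e^{-Ck_{n,\epsilon}}\big)\le\mathcal R(n,\epsilon)\le C\big(n^{-1/2}+e^{-ck_{n,\epsilon}}\big).$$
*(ii) If $\gamma\ge0$, $\epsilon=\epsilon_n\le\epsilon_0$ and $\epsilon^2\log n\to\infty$, then*
$$\log\mathcal R(n,\epsilon)=-\Big(2\log\cot\frac{\pi\mu}2+o(1)\Big)\,k_{n,\epsilon}.$$
*The lower bounds already hold for the estimation of $\kappa_1$, with one known template and one known noise covariance.*

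In particular, no polynomial rate holds uniformly at fixed noise. For $\gamma>0$, the rate is $n^{-1/2}$ when $\epsilon^2\log n$ is below a small constant, and it is polynomially slower when $\epsilon^2\log n$ is above a large one.

**Remark 3.3.** Direct registration does not attain these rates. Take $d=1$, the template and noise of Section C.2, and $\nu$ supported in $[-\mu/2,\mu/2]$. The unconstrained least squares shift is $V+\zeta$. By rotation invariance of the noise, $\zeta$ is symmetric and independent of $V$, and its variance is of order $\epsilon^2$. The constraint is active with probability $O(e^{-c/\epsilon^2})$. For small fixed $\epsilon$, the empirical variance therefore has an asymptotic bias of order $\epsilon^2$.

## 4 Conclusion and discussion

The geometric modes of variation can be recovered under photometric noise of any size and with any covariance. In regular analytic models this holds with an explicit rate, without knowledge or smoothness of the template.

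Some questions remain open. Our rates concern finite-dimensional analytic families. They do not cover the B-spline fields used in the experiments of [BGL13], for which only Theorem 3.1 is available. The lower bounds are proved for translations, so the form of the rate in Theorem 3.2 cannot be improved in general, although particular classes may allow more. Finally, we make no claim about the computational cost of the estimators.

## A Preliminary technical results

**Lemma A.1.** *If $Q,Q'$ have bounded support in $\mathcal H$ and $Q*\mathcal N(0,S)=Q'*\mathcal N(0,S')$, then $S=S'$ and $Q=Q'$.*

*Proof.* If $Y$ has this law, then $t^{-2}\log\mathbb Ee^{t\langle h,Y\rangle}\to\langle Sh,h\rangle/2$ as $t\to\infty$. Hence $S=S'$. Dividing characteristic functions gives $Q=Q'$. $\square$

The next lemma is a uniform version of the Bernstein–Walsh approximation theorem.

**Lemma A.2.** *Let $M\subset\mathbb R^m$ lie in the ball of radius $R$, and let $\rho>0$. There are $\rho'\in(0,\rho)$ and $c,C$, depending only on $m,R,\rho$, with the following property. Every Hilbert-valued holomorphic function $q$ bounded by one on $M^\rho$ is, for every $k$, within $Ce^{-ck}$ on $M^{\rho'}$ of a polynomial of degree at most $k$.*

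*Proof.* For $y\in\mathbb R^m\cap M^{\rho/2}$, let $q_{y,j}$ be the Taylor polynomial of degree $j\ge1$ of $q$ at $y$. Cauchy's inequalities on complex lines give $\|q_{y,j}(z)\|\le(1+2|z-y|/\rho)^j$ for all $z$, and $\|q_{y,j}(z)-q(z)\|\le2^{-j}$ for $|z-y|\le\rho/4$.

Let $w(z)=(bj/\pi)^{m/2}\exp(-bj\sum_az_a^2)$ and
$$q_j(z)=\int_{\mathbb R^m\cap M^{\rho/2}}q_{y,j}(z)\,w(z-y)\,dy .$$
We have $\int_{\mathbb R^m}w(z-y)dy=1$ and $|w(z-y)|=e^{bj|\operatorname{Im}z|^2}w(\operatorname{Re}z-y)$. Take $\rho'\le\rho/8$ and $z\in M^{\rho'}$. Splitting the integrals at $|y-\operatorname{Re}z|=\rho/8$ gives
$$\|q_j(z)-q(z)\|\le e^{bj\rho'^2}\big(2^{-j}+C^je^{-bj\rho^2/128}\big),$$
with $C$ independent of $b$. Choosing $b$ large and then $\rho'$ small makes this $O(2^{-j/2})$.

The function $q_j$ is entire and bounded by $C^j$ on the ball of radius $2(R+\rho)$. Its Taylor polynomial at $0$ of degree $C'j$ is therefore within $2^{-j}$ of it on the ball of radius $R+\rho$. Take $j=\lfloor k/C'\rfloor$, the case $k<C'$ being trivial. $\square$

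In the rest of this appendix, $\varphi$ is analytic.

**Lemma A.3.** *There are $\sigma>0$ and a complex neighborhood $O$ of $\mathcal V_\mu$ on which the following maps have bounded holomorphic extensions:*

- *$v\mapsto A_v$, with values in the operators from $\mathcal H$ to $\mathcal E_\sigma$;*
- *$v\mapsto\Pi B_v$, for any $m$, with values in the operators from $\mathcal E_{2\sigma}$ to $\mathbb C^m$.*

*If $f_j\to f$ weakly, then $A_vf_j\to A_vf$ in $\mathcal E_\sigma$, uniformly on $O$.*

*Proof.* By compactness, $\varphi$ and $\varphi^{-1}$ extend holomorphically to a neighborhood of $\mathcal V_\mu\times\Omega$. For a trigonometric polynomial $h$ we have $\langle B_vy,h\rangle=\langle y,h_v\rangle$, where
$$h_v=h\circ\varphi^{-1}(v,\cdot)\,\det D_x\varphi^{-1}(v,\cdot).$$
This function is holomorphic on a strip whose width does not depend on $h$. Its Fourier coefficients are thus $O(e^{-3\sigma|l|})$ for some $\sigma>0$, uniformly in $v$.

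Next,
$$\widehat{A_vf}(l)=\int f(x)e^{-2\pi il\cdot\varphi(v,x)}\det D_x\varphi(v,x)\,dx .$$
Shrink $O$ so that $|\operatorname{Im}\varphi(v,x)|\le\sigma/(4\pi)$ for real $x$ and $v$ near the closure of $O$. This coefficient is then $O(e^{\sigma|l|/2}\|f\|)$. Both Fourier expansions therefore converge normally in the stated spaces. The last assertion holds for each coefficient, and follows by dominated convergence. $\square$

We fix this $\sigma$ and write $|x|_w$ for the norm of $\mathcal E_{2\sigma}$. The quadratic form $|x|_w^2$ is Hilbert–Schmidt on $\mathcal E$.

We regard $S$ as the tensor $\mathbb E\,\xi\otimes\xi\in\mathcal E\otimes\mathcal E$, whose norm is at most $\operatorname{tr}S$. With the weak operator topology on $S$, the set $\Xi_\epsilon$ is compact. This tensor depends continuously on $S$, by dominated convergence in the trigonometric basis.

**Remark A.1.** Let $\Theta$ be identifiable. The function $d_0(P_\theta,P_{\theta'})$ is continuous, and it separates points by Lemma A.1. It therefore metrizes the compact space $\Xi_{\epsilon_0}$. Moreover, $\mathbb E\,d_0(P_n,P_\theta)\le n^{-1/2}$.

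Let $N(v)$ be the orthogonal projection of $\mathcal E$ onto $T_v^\perp$, and put
$$J(v)=\partial_w(\Pi B_wA_vf)|_{w=v}=-\Pi B_vL_v,\qquad J^+=(J^\top J)^{-1}J^\top .$$
The second expression for $J$ comes from differentiating $\Pi B_vA_vf=\Pi f$.

**Lemma A.4.** *Let $\Theta$ be regular. There are $m,\rho_0,C$ such that the following holds for every $(f,\nu)\in\Theta$, with $V\sim\nu$.*

*(a) The maps $N,J,J^+$ extend holomorphically, with norms at most $C$, to a fixed convex neighborhood $O'\subset O$ of $\mathcal V_\mu$. There is a holomorphic map $g_f:M_f^{3\rho_0}\to O'$, real at real points, with $g_f\circ F_f=\mathrm{id}$ on $\mathcal V_\mu$. Furthermore, $g_{f'}-g_f\to0$ on $M_f^{2\rho_0}$, uniformly, as $\sup_O|F_{f'}-F_f|\to0$.*

*(b) For every $b\in\mathbb R^m$, $\ |b|\le C\big(|\mathbb E(I-JJ^+)(V)b|+|\mathbb EJ^+(V)b|\big)$.*

*(c) For every symmetric $D\in\mathcal E\otimes\mathcal E$, $\ \|D\|^2\le C\,\mathbb E\|N(V)DN(V)\|^2$.*

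*Proof.* Fix $(f,\nu)$. The compact sets
$$\{(v,u):v\in\mathcal V_\mu,\ |u|=1,\ \Pi L_vu=0\text{ or }J(v)u=0\}$$
decrease with $m$, and their intersection is empty by (i). They are therefore empty for large $m$. Then $F_f$ separates distinct points at distance less than some $\eta>0$, and this persists as $m$ grows. The same compactness argument, applied to pairs at distance at least $\eta$, shows that $F_f$ is an injective immersion on $\mathcal V_\mu$ for large $m$.

For such $m$, consider the space of centered continuous maps $u$ for which $J(v)u(v)$ is constant on $\operatorname{supp}\nu$. These spaces are finite-dimensional and decrease with $m$. By (ii) they are eventually trivial. Since $I-JJ^+$ is an orthogonal projection, the right side of (b) vanishes exactly when $b=J(v)u(v)$ on $\operatorname{supp}\nu$ for such a $u$. Thus (b) holds for some $C$ exactly when this space is trivial.

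All these properties persist when $m$ increases. For fixed $m$ they are open in $(f,\nu)$, by Lemma A.3. Compactness of $\Theta$ gives one value of $m$, a uniform constant in (b), and uniform lower bounds on $|F_f(v)-F_f(v')|/|v-v'|$ and on the singular values of $DF_f$, $L_v$ and $J$.

The formulas for $J^+$ and for $N=I-L_v(L_v^\top L_v)^{-1}L_v^\top$ now give the extensions in (a). Apply the holomorphic implicit function theorem to
$$DF_f(v)^\top(z-F_f(v))=0$$
at each point $(v_0,F_f(v_0))$ with $v_0\in\mathcal V_\mu$. For $|z-F_f(v_0)|<3\rho_0$, it gives a solution with $|v-v_0|\le C\rho_0$. This solution is unique in a ball of fixed radius around $v_0$, and is uniformly continuous in $F_f$. If the domains for $v_0$ and $v_1$ meet, then $|v_0-v_1|\le C\rho_0$. For small $\rho_0$ the local solutions therefore agree, and they define $g_f$.

For (c), consider the nonnegative operator $\mathcal AD=\mathbb E\,N(V)DN(V)$ on symmetric tensors. If $\mathcal AD=0$, then $N(v)DN(v)=0$ on $\operatorname{supp}\nu$. The quadratic form that $D$ defines on trigonometric polynomials then vanishes on the annihilator of each such $T_v$. By (iii), $D=0$.

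Let $P=I-N(V)$, which has finite rank. The operator $I-\mathbb EP$ is injective, because a vector $t$ in its kernel would give $\mathcal A(t\otimes t)=0$. Since $\mathbb EP$ is compact, $I-\mathbb EP$ is invertible. Now
$$\mathcal A=(I-\mathbb EP)\otimes(I-\mathbb EP)+\{\mathbb E(P\otimes P)-\mathbb EP\otimes\mathbb EP\}$$
is an injective compact perturbation of an invertible operator, so it is invertible. It is norm-continuous in $(f,\nu)$, which gives (c) uniformly on $\Theta$. $\square$

For a symmetric $D\in\mathcal E\otimes\mathcal E$, let $\Delta_DG=\frac12\langle D,\nabla^2G\rangle$. If $q$ is a polynomial of degree at most $k$, with $k\ge1$, then $G_q$ has degree at most $k+2$. Hence $\Delta_D^jG_q=0$ for $j>k$. On such functions,
$$\mathbb EG_q(x+\xi)=e^{\Delta_S}G_q(x),\qquad e^{\Delta_D}e^{\Delta_{D'}}=e^{\Delta_{D+D'}}.$$
We put $\Gamma_k=\max(1,C_0k\epsilon^2)^k$, where $C_0$ is a sufficiently large constant.

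**Lemma A.5.** *Let $0<\rho<\rho'$. With constants depending on these radii, the following holds.*

*(a) $\Delta_D^jG_q/j!=G_{q_j}$, where $\|q_j\|_{f,\rho}\le(Cj\|D\|)^j\|q\|_{f,\rho'}$. If $q$ is a polynomial, so is $q_j$, and $\deg q_j\le\deg q$.*

*(b) For $\theta=(f,\nu,S)\in\Xi_\epsilon$, $\ \mathbb E\,d_{f,\rho}(P_n,P_\theta)\le C\Gamma_kn^{-1/2}$.*

*Proof.* (a) Let $\pi_a\in\mathcal E$ represent the coordinates of $\Pi$, and put $t_a=D\pi_a$. Then
$$\Delta_DG_q=\tfrac12\sum_{a,b}\langle t_a,\pi_b\rangle\langle\partial_a\partial_bq,\psi(x)\rangle+\sum_a\langle\partial_aq,(0,t_a,t_a\otimes x+x\otimes t_a)\rangle+\langle q,(0,0,D)\rangle .$$
Each triple is the image of $\psi(x)$ under an operator of norm at most $C\|D\|$. So $\Delta_D$ acts on $q$ as a differential operator of order at most two, with constant coefficients of that size. Apply Cauchy's inequalities $j$ times, reducing the radius by $(\rho'-\rho)/j$ each time. This gives a factor $(Cj^2\|D\|)^j$, and $j^{2j}/j!\le(ej)^j$.

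(b) Give the polynomials of degree at most $k$ the Hilbert norm of $L^2(M_f^\rho;\mathcal K)$, which is at most $C\|q\|_{f,\rho}$. By the mean value inequality, this norm controls $q$ on the ball of radius $\rho/2$ around any point of $M_f$. Taylor expansion at $\Pi A_Vf$ then shows that the functional $q\mapsto G_q(Y)$ has norm at most
$$C\|\psi(Y)\|\sum_{j\le k}(2|\Pi\xi|/\rho)^j .$$
By Gaussian moment bounds, the $L^2(\mathbb P)$ norm of this quantity is at most $C\sum_{j\le k}(Cj\epsilon^2)^{j/2}\le C\Gamma_k$. The variance formula for a mean of independent Hilbert-valued variables gives (b). $\square$

**Proposition A.1.** *Let $\Theta$ be regular. There are $\rho_1,c,C$ such that, for all $k\ge1$ and all $\theta=(f,\nu,S)$ and $\theta'=(f',\nu',S')$ in $\Xi_\epsilon$,*
$$\|K_\nu-K_{\nu'}\|\le C\big(d_0(P_\theta,P_{\theta'})+\eta\big),\qquad\text{where }\ \eta=\Gamma_k\,d_{f,\rho_1}(P_\theta,P_{\theta'})+e^{-ck}.$$

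*Proof.* Let $\rho'$ be given by Lemma A.2 for the radius $2\rho_0$, and put $\rho_1=\rho'/2$. The left side is bounded, so we may assume that $d_0(P_\theta,P_{\theta'})$ is below any fixed constant. We write $o(1)$ for quantities that tend to zero with this distance, uniformly in $\theta$.

Let $X=A_Vf$ and $X'=A_{V'}f'$, with $V\sim\nu$ and $V'\sim\nu'$, and let $D=S-S'$. By Remark A.1, $\|D\|=o(1)$, and we may assume that $M_{f'}\subset M_f^{\rho_1}$ and $M_f^{2\rho_0}\subset M_{f'}^{3\rho_0}$. Call $G_q$ *admissible* if $\|q\|_{f,2\rho_0}\le C$.

*Step 1: comparison of expectations.* We claim that every admissible $G=G_q$ satisfies
$$|\mathbb EG(X')-\mathbb EG(X)-\mathbb E\Delta_DG(X)|\le C(\eta+\|D\|^2).\tag{A.1}$$
Let $l=\min(k,\lfloor c_1/\|D\|\rfloor)\ge1$, with $c_1$ a small constant and $l=k$ if $D=0$. Let $G^l$ be the test function of the approximation of degree $l$ to $q$ given by Lemma A.2.

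By Lemma A.5(a), the coefficient of $e^{-\Delta_{S'}}G^l$ has norm at most $C\Gamma_k$ on $M_f^{\rho_1}$. Integrating this function against $P_{\theta'}$ and $P_\theta$ gives
$$|\mathbb EG^l(X')-\mathbb Ee^{\Delta_D}G^l(X)|\le C\eta .$$
The terms of order $2\le j\le l$ in the exponential contribute at most $C\sum_{j=2}^l(Cj\|D\|)^j\le C\|D\|^2$, since $Cj\|D\|\le1/2$. In the remaining terms, replacing $G^l$ by $G$ costs $Ce^{-cl}\le C(e^{-ck}+\|D\|^2)$. This proves (A.1).

*Step 2: the noise covariance.* Suppose $D\ne0$. Put $r_f(x)=x-A_{g_f(\Pi x)}f$, so that $r_f(X)=0$ and $r_{f'}(X')=0$. With $N_x=N(g_f(\Pi x))$, define
$$G(x)=\|D\|^{-1}\big\langle D,\ N_xr_f(x)\otimes N_xr_{f'}(x)\big\rangle .$$
This function is admissible, and it vanishes at both $X$ and $X'$.

Let $G^0$ be the same function with $f$ in place of $f'$. The map $x\mapsto N_xr_f(x)$ vanishes at $X$. Its derivative there is $N(V)$, because $N(V)L_V=0$. Hence, by Lemma A.4(c),
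$$\mathbb E\Delta_DG^0(X)=\|D\|^{-1}\mathbb E\|N(V)DN(V)\|^2\ge c\|D\| .$$
The coefficient of $G-G^0$ is $o(1)$ on $M_f^{2\rho_0}$, so $\mathbb E\Delta_DG(X)\ge(c-o(1))\|D\|$. Now (A.1) gives $\|D\|\le C(\eta+\|D\|^2)$, and therefore $\|D\|\le C\eta$. Using (A.1) again,
$$|\mathbb EG(X')-\mathbb EG(X)|\le C\eta\quad\text{for every admissible }G.\tag{A.2}$$

*Step 3: the template.* Put
$$\tilde V=g_f(\Pi X'),\quad u=V'-\tilde V,\quad r=r_f(X'),\quad s=\Pi B_{\tilde V}r,\quad b=\Pi(f'-f).$$
The quantities $u,r,b$ are uniformly $o(1)$. Let $H(v)$ be any of the matrices $(I-JJ^+)(v)$, $J^+(v)$ or $v_aJ^+(v)$, $1\le a\le p$.

Write $g=g_f(\Pi x)$. By Lemmas A.3 and A.4, the entries of $g$, $g\otimes g$, $|r_f(x)|_w^2$ and $H(g)\Pi B_gr_f(x)$ are admissible. Thus (A.2) yields
$$|\mathbb E\tilde V|+\|\mathbb E\,\tilde V\otimes\tilde V-K_\nu\|+\mathbb E|r|_w^2+|\mathbb EH(\tilde V)s|\le C\eta.\tag{A.3}$$

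We have $\Pi B_{V'}X'=\Pi f'$ and $\Pi B_{\tilde V}X'=\Pi f+s$. By Taylor's formula,
$$b-s=\Pi(B_{V'}-B_{\tilde V})(A_{\tilde V}f+r)=J(\tilde V)u+O(|u|^2+|u||r|_w).$$
Multiplying by $J^+(\tilde V)$ gives $|u|\le C(|b|+|r|_w)$, so the remainder is $O(|b|^2+|r|_w^2)$. Multiplying instead by $H(\tilde V)$, taking expectations and using (A.3), we obtain
$$\mathbb E[H(\tilde V)]\,b=\mathbb E[H(\tilde V)J(\tilde V)u]+O(\eta+|b|^2).\tag{A.4}$$

For $H=I-JJ^+$, the expectation on the right is zero. For $H=J^+$, it equals $\mathbb Eu=-\mathbb E\tilde V=O(\eta)$. Since $\mathbb EH(\tilde V)=\mathbb EH(V)+o(1)$, Lemma A.4(b) gives $|b|\le C\eta+o(1)|b|$.

Hence $|b|\le C\eta$ and $\mathbb E|u|^2\le C\eta$. Taking $H=v_aJ^+$ in (A.4) gives $\|\mathbb E\,\tilde V\otimes u\|\le C\eta$. Together with (A.3), this shows that
$$K_{\nu'}=\mathbb E(\tilde V+u)\otimes(\tilde V+u)=K_\nu+O(\eta).\qquad\square$$

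## B Proofs of main results

### B.1 Proof of Theorem 3.1

*Proof.* By passing to subsequences, it suffices to treat noise levels $\epsilon_n\to\epsilon$. Let $Q$ be the law of $X=A_Vf$, and let $P$ be the law of $Y=X+\epsilon W$. Weak convergence of empirical laws and the strong law for second moments give $\mathcal W_2(P_n,P)\to0$ almost surely.

*Deconvolution.* By (2.1),
$$\|X\|\le C_\mu\|f\|\le C_\mu^2(\mathbb E\|X\|^2)^{1/2}\le C_\mu^2(\mathbb E\|Y\|^2)^{1/2}.$$
So $Q$ is eventually supported in the ball of radius $R_n-1/2$. By density of $\mathcal C$, it follows that $\mathcal W_2(\hat Q*\mathcal N(0,\hat S),P)\to0$.

Let $\Pi_j^\perp$ remove the first $j$ coordinates in the chosen basis. As $n\to\infty$,
$$\int\|\Pi_j^\perp x\|^2d\hat Q(x)+\operatorname{tr}(\Pi_j^\perp\hat S)\to\mathbb E\|\Pi_j^\perp Y\|^2,$$
and the limit tends to zero as $j\to\infty$. The sequences $R_n$ and $\operatorname{tr}\hat S$ are bounded. Therefore both $\hat Q$ and $\mathcal N(0,\hat S)$ form relatively compact sequences for $\mathcal W_2$.

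Any limit point writes $P$ as the convolution of a law of bounded support with a centered Gaussian law. By Lemma A.1, $\mathcal W_2(\hat Q,Q)\to0$ almost surely. Conditionally on the data, we can thus couple the $\tilde X_i$ with independent variables $V_i'\sim\nu$ so that
$$e_n^2:=\frac1n\sum_i\|\tilde X_i-A_{V_i'}f\|^2\to0\quad\text{in probability.}$$
Let $\hat{\mathbf v}$ be the fitted parameters. We show that $\bar d(\hat{\mathbf v},\mathbf V')\to0$ in probability.

*Case (a).* Comparison with $\mathbf V'$ gives $M^t(\hat{\mathbf v},\tilde{\mathbf X})\le C_\mu^2e_n^2+1/n$. By (2.1), $a_n:=n^{-1}\sum_i\|A_{\hat v_i}f-A_{V_i'}f\|^2\to0$ in probability. Let
$$\omega(v,t)=\sup\{\|w-v\|:w\in\mathcal V_\mu,\ \|A_wf-A_vf\|<t\}.$$
By separability, this supremum may be taken over a fixed countable set, so it is measurable. Continuity of the inverse and dominated convergence give $\mathbb E\,\omega(V,t)^2\to0$ as $t\to0$. The claim follows from
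$$\bar d^{\,2}(\hat{\mathbf v},\mathbf V')\le\frac1n\sum_i\omega(V_i',t)^2+4\mu^2a_n/t^2 .$$

*Case (b).* The square root of $M^g(\mathbf u,\cdot)$ is a seminorm. Hence
$$|M^g(\mathbf u,\tilde{\mathbf X})^{1/2}-D^g(\mathbf u,\mathbf V')^{1/2}|\le C_\mu e_n\quad\text{for all }\mathbf u.$$
Since $D^g$ is bounded, $D^g(\hat{\mathbf v},\mathbf V')-D^g(\mathbf u^*(\mathbf V'),\mathbf V')\le o_P(1)$. The claim follows from $g$-identifiability.

In both cases, the empirical covariances of $\hat{\mathbf v}$ and $\mathbf V'$ differ by at most $4\mu\,\bar d(\hat{\mathbf v},\mathbf V')$. The second one converges to $K$ by the law of large numbers. $\square$

### B.2 Proof of Theorem 3.2

*Proof.* Take $\sigma,m,\rho_1$ from Appendix A, and put $\rho=\rho_1/2$. For fixed $k$, the moments entering the criterion and the norms $\|\cdot\|_{f,\rho}$ on polynomials depend continuously on $\theta$. The criterion is therefore continuous on the compact metric space $\Xi_\epsilon$, and it has a measurable minimizer $\hat\theta$.

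Let $Z$ be its value at the true parameter $\theta$. By Remark A.1 and Lemma A.5(b), $\mathbb EZ\le C\Gamma_kn^{-1/2}$. Moreover $d_0(P_\theta,P_{\hat\theta})\le2Z$.

If $Z$ is below a small constant, then $M_{\hat f}^{\rho}\subset M_f^{\rho_1}$. In that case $d_{f,\rho_1}\le\min(d_{f,\rho},d_{\hat f,\rho})$, and so $d_{f,\rho_1}(P_\theta,P_{\hat\theta})\le2Z$. Otherwise $\|\hat K_n-K\|\le2\mu^2\le CZ$. Proposition A.1 thus gives
$$\mathbb E\|\hat K_n-K\|\le C\big(\Gamma_k^2n^{-1/2}+e^{-ck}\big).$$

Let $c_0=\min\{1/8,1/(2C_0)\}$ and $\tau=\epsilon^2\log n$. The theorem is trivial if $c_0k_{n,\epsilon}<1$. Otherwise
$$k\epsilon^2\le c_0\tau/\log(1+\tau)\le c_0(1+\tau).$$
For $\tau\le1$, this gives $\Gamma_k=1$. For $\tau>1$, it gives $\Gamma_k\le(1+\tau)^k\le n^{1/8}$, and then $\Gamma_k^2n^{-1/2}\le n^{-1/4}\le2^{-k_{n,\epsilon}/4}$. $\square$

### B.3 Proof of Proposition 3.1

*Proof.* The class is weakly compact. We check the other conditions in three steps.

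*Three independent tangent spaces imply (iii).* Suppose that $v_0,v_1,v_2\in\operatorname{supp}\nu$ and that the sum $T_{v_0}+T_{v_1}+T_{v_2}$ is direct. Every linear form on this sum is represented by a trigonometric polynomial. So any trigonometric polynomial can be written as $h_0+h_1+h_2$, where $h_i$ annihilates $T_{v_j}$ for $j\ne i$. Any two of the $h_i$ lie in a common annihilator. By polarization, a quadratic form as in (iii) vanishes at their sum.

*Generic templates.* The derivative of $v\mapsto\varphi^{-1}(v,\cdot)$ at $0$ is $u\mapsto-u$. We can thus choose $v_0=0,v_1,v_2$ at which this map has injective derivative and takes distinct values. Choose points $x_{il}$ and covectors $\zeta_{il}$, for $0\le i\le2$ and $1\le l\le p$, so that for each $i$ the $p$ forms
$$u\mapsto\zeta_{il}\cdot\partial_v\varphi^{-1}(v_i,x_{il})u$$
are independent.

Distinct analytic maps agree only on a nowhere dense set. After a small perturbation of the $x_{il}$, the $9p$ points $\varphi^{-1}(v_j,x_{il})$ are therefore distinct. Take a smooth $f$ whose gradient at these points is $\zeta_{il}$ if $j=i$, and zero otherwise. Evaluation at the $x_{il}$ shows that $(u_0,u_1,u_2)\mapsto\sum_iL_{v_i}u_i$ is injective.

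Some minor of order $3p$ of this map, in the trigonometric basis, is thus a nonzero continuous polynomial in $f\in\mathcal H$. It is nonzero on a dense open set $\mathcal G$. For $f\in\mathcal G$, the minor is a nonzero analytic function of $(v_0,v_1,v_2)$, so it does not vanish identically on $\mathcal V_\mu^3$. Since $\operatorname{supp}\nu=\mathcal V_\mu$, condition (iii) holds.

*Conditions (i), (ii) and identifiability.* Let $f_0\in\mathcal G$. For large $m$, the matrix $J_0=\partial_w\Pi B_wf_0|_{w=0}$ has smallest singular value $s_0>0$. Choose $r_0,\mu_0$ so that the ball $\|f-f_0\|\le r_0$ lies in $\mathcal G$ and, on this ball,
$$\|\partial_w\Pi B_wA_vf-J_0\|_{\rm op}\le s_0/4\qquad(v,w\in\mathcal V_{\mu_0}).$$
Then $L_v$ is injective, and
$$|\Pi B_wA_vf-\Pi f-J_0(w-v)|\le s_0|w-v|/4.$$
This proves (i).

A bounded centered random vector $u$ satisfying $|J_0u-b|\le s_0|u|/4$ for a constant $b$ must vanish. Indeed, taking expectations gives $|b|\le s_0\mathbb E|u|/4$, and then $s_0\mathbb E|u|\le\mathbb E|J_0u|\le s_0\mathbb E|u|/2$. Applied to $u(V)$, this proves (ii).

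Finally, if $A_Vf$ and $A_{V'}f'$ have the same law, couple them so that they are equal. The same observation with $u=V'-V$ and $b=\Pi(f'-f)$ gives $V=V'$, and hence $f=f'$. $\square$

## C Technical results for translation operators

### C.1 Proof of Lemma 3.1

*Proof.* The class is weakly compact, and $\alpha_j(A_vf)=\alpha_j(f)e^{-2\pi iv_j}$. This gives (i).

If $A_Vf$ and $A_{V'}f'$ have the same law, couple them so that they are equal. Then $V_j'-V_j$ is constant modulo one. It is constant because $|V_j'-V_j|<1/2$, and it is zero because it is centered. This proves identifiability.

We have $B_vL_vu=-u\cdot\nabla f$, which is injective in $u$ and independent of $v$. This gives (ii).

For (iii), let $\gamma>0$, and let $\mathcal Q$ be a quadratic form as in that condition. Given $h$, take a finite-dimensional space of trigonometric polynomials containing $h$ and all the functions $\cos2\pi x_j$ and $\sin2\pi x_j$. On this space, the $d$ forms $h'\mapsto\partial_{v_j}\langle A_vf,h'\rangle$ are independent for every $v\in\mathbb R^d$.

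The orthogonal projection $h_v$ of $h$ onto their common kernel is therefore analytic in $v$. Since $\mathcal Q(h_v)=0$ on $\mathcal V_\mu$, this holds on $\mathbb R^d$. At a maximum of the periodic function $v\mapsto\langle A_vf,h\rangle$ we have $h_v=h$. Hence $\mathcal Q(h)=0$. $\square$

### C.2 Proof of the lower bounds in Theorem 3.3

*Proof.* Take $f=2a\sum_j\cos2\pi x_j$ and $W=Z_1\cos2\pi x_1+Z_2\sin2\pi x_1$, with $Z_1,Z_2$ independent standard Gaussian variables. For $k\ge1$, let $\pi_\pm$ be the law of
$$v=\pi^{-1}\arcsin(\sin(\pi\mu)\cos\vartheta),$$
where $\vartheta$ has density $(1\pm\cos2k\vartheta)/\pi$ on $[0,\pi]$. These laws are symmetric. Place them on the first axis, and put $\nu_\pm=\gamma U_\mu+(1-\gamma)\pi_\pm$.

The function $\cos2\pi jv$ is a polynomial of degree $2j$ in $\cos\vartheta$. So $\varpi=\pi_+-\pi_-$ annihilates all trigonometric polynomials of degree less than $k$.

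*Separation.* We have $\arcsin^2y=\sum_{j\ge1}c_jy^{2j}$, where $c_j=4^j/\{2j^2\binom{2j}j\}\ge1/(2j^2)$. Fix $0<\beta<\pi\mu$. Then $c_j\sin^{2j}(\pi\mu)\ge c_\beta\sin^{2j}\beta$ for all $j\ge1$. All the integrals $\int_0^\pi\cos^{2j}\vartheta\cos2k\vartheta\,d\vartheta$ are nonnegative, and so
$$\int v^2d\varpi\ge\frac{2c_\beta}{\pi^3}\int_0^\pi\frac{\cos2k\vartheta\ d\vartheta}{1-\sin^2\beta\cos^2\vartheta}=\frac{2c_\beta}{\pi^2\cos\beta}\tan^{2k}\frac\beta2 .\tag{C.1}$$
The leading eigenvalues of $K_{\nu_+}$ and $K_{\nu_-}$ differ by $(1-\gamma)\int v^2d\varpi$.

*Distance between the laws.* Under $\pi_\pm$, an observation is equivalent to $u(v)+\mathcal N(0,I_2)$, where $u(v)=b(\cos2\pi v,\sin2\pi v)$ and $b=2a/\epsilon$. Let $\bar u=\int u\,d\pi_-$. By Jensen's inequality, the density under $\pi_-$ is at least $e^{-b^2/2}$ times that of $\mathcal N(\bar u,I_2)$. Therefore
$$\chi^2\le e^{b^2/2}\iint e^{\langle u(v)-\bar u,\,u(v')-\bar u\rangle}d\varpi(v)d\varpi(v')\le4e^{b^2/2}\sum_{j\ge k}\frac{(4b^2)^j}{j!},$$
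since the terms of order $j<k$ in the exponential integrate to zero. With $C_1=16e^3a^2$, it follows that
$$\chi^2\le4\{C_1/(k\epsilon^2)\}^k\quad\text{whenever }k\epsilon^2\ge C_1 .$$
By convexity, the same bound holds for the observation laws under $\nu_\pm$.

When this bound is at most $4/n$, the divergence between the $n$-fold products is at most $e^4-1$. Le Cam's two-point inequality and (C.1) then give
$$\mathcal R(n,\epsilon)\ge c_\beta'\tan^{2k}(\beta/2).$$

*Choice of $k$.* Let $\tau=\epsilon^2\log n$. For (i), take $k=\lceil\max(2,C_1)k_{n,\epsilon}\rceil$. Since $\log(1+\tau)\le\tau/\sqrt{1+\tau}$, we have $k\epsilon^2\ge C_1\sqrt{1+\tau}$. Hence $\chi^2\le4(1+\tau)^{-k/2}\le4/n$.

For (ii), take $k=\lceil(1+t)k_{n,\epsilon}\rceil$ with $t>0$. As $\tau\to\infty$, we have $\log(k\epsilon^2/C_1)\ge(1-o(1))\log(1+\tau)$, so $\chi^2\le4/n$ eventually. Since $k_{n,\epsilon}\to\infty$, letting $t\to0$ and $\beta\to\pi\mu$ gives the lower bound in (ii).

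Finally, use the densities $(1\pm n^{-1/2}\cos2\vartheta)/\pi$ for $\vartheta$. Their $\chi^2$ divergence is $O(1/n)$, and the resulting eigenvalues differ by $cn^{-1/2}$. This gives the term $n^{-1/2}$ in (i). $\square$

### C.3 Proof of the upper bounds in Theorem 3.3

*Proof.* The bound in (i) follows from Theorem 3.2 and Lemma 3.1. For (ii), we use only
$$Z=(\alpha_j(Y))_{j\le d}=U+\zeta\in\mathbb C^d=\mathbb R^{2d}.$$
Here $U_j=\alpha_je^{-2\pi iV_j}$ with $\alpha_j=\alpha_j(f)$, and $\zeta\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le\epsilon^2$. We split the sample into two halves.

*First half.* Since $|U|$ is constant, the function $\Lambda(t)=\log\mathbb Ee^{\langle t,U\rangle}$ satisfies $\Delta\Lambda+|\nabla\Lambda|^2=|U|^2$. The terms of second order in $t$ give
$$|\operatorname{Cov}(U)t|^2=-\mathrm{cum}_3(\mathbb EU,t,t)-\tfrac12\sum_a\mathrm{cum}_4(e_a,e_a,t,t),$$
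where $\mathrm{cum}_j$ is the $j$-th cumulant tensor of $U$ and $(e_a)$ is the standard basis.

The right side is unchanged when $U$ is replaced by $Z$. Sample cumulants therefore estimate $\operatorname{Cov}(U)^2$ with mean error $O(n^{-1/2})$. Project this estimate onto the nonnegative matrices, and use $\|A^{1/2}-B^{1/2}\|_{\rm op}\le\|A-B\|_{\rm op}^{1/2}$. We obtain estimates of
$$\operatorname{Cov}(U),\qquad \Sigma=\operatorname{Cov}(Z)-\operatorname{Cov}(U),\qquad|\alpha_j|^2=\mathbb E|Z_j|^2-\mathbb E|\zeta_j|^2$$
with mean error $O(n^{-1/4})$.

By Remark A.1, minimizing $d_0(P_n,P_\theta)$ locates each $\arg\alpha_j$ to any fixed accuracy, with probability $1-O(n^{-1/2})$.

Fix $\mu'\in(\mu,1/4)$. We thus have estimates $\hat\Sigma\ge0$, with $\operatorname{tr}\hat\Sigma\le\epsilon^2$, and $\hat\alpha_j$ such that, with probability $1-O(n^{-1/8})$,
$$\|\hat\Sigma-\Sigma\|\le n^{-1/8},\qquad\hat\alpha_j/\alpha_j=(1+O(n^{-1/8}))e^{2\pi it_j},\qquad|t_j|\le\mu'-\mu .$$
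We condition on the first half and work on this event. It suffices to estimate the first two moments of $(V_j+t_j)_j$, whose covariance is $K$.

*Approximation.* As a function of $y=\cos2\pi v$, the ratio $v/\sin2\pi v$ is holomorphic off $(-\infty,-1]$. The Bernstein ellipse of $[\cos2\pi\mu',1]$ through $-1$ has parameter $\cot^2(\pi\mu'/2)$. For any $\lambda\in(\tan^2(\pi\mu'/2),1)$, the Chebyshev expansion therefore gives
$$v=\sum_{i\ge1}s_i(v),\qquad|s_i(v)|\le C\lambda^i\qquad(|v|\le\mu').$$
Here $s_i$ is a polynomial of degree $i$ in $(\cos2\pi v,\sin2\pi v)$, whose coefficients have absolute sum at most $C^i$. Consequently $v_a$ and $v_av_b$ are within $Ck\lambda^k$ of
$$\sum_{i\le k}s_i(v_a)\qquad\text{and}\qquad\sum_{i+j\le k}s_i(v_a)s_j(v_b).$$

In either expression, replace $\cos2\pi v_j$ and $-\sin2\pi v_j$ by the real and imaginary parts of $z_j/\hat\alpha_j$. This gives a polynomial $G$ on $\mathbb R^{2d}$ of degree at most $k$, whose coefficients have absolute sum at most $C^k$. The expectation $\mathbb EG(U)$ is within $Ck\lambda^k+C^kn^{-1/8}$ of the required moment.

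*Second half.* Average $e^{-\Delta_{\hat\Sigma}}G$ over the second half of the sample. The mean of this statistic is $\mathbb Ee^{\Delta_{\Sigma-\hat\Sigma}}G(U)$. For $k\le\log n$, Cauchy's inequalities show that it differs from $\mathbb EG(U)$ by at most
$$C^k\sum_{j=1}^k(Cjn^{-1/8})^j\le C^kn^{-1/8}.$$
Also, $e^{-\Delta_{\hat\Sigma}}G(z)=\mathbb EG(z+i\zeta')$, where $\zeta'\sim\mathcal N(0,\hat\Sigma)$ and $G$ is extended to $\mathbb C^{2d}$. The variance of the average is therefore at most $C^k(1+k\epsilon^2)^k/n$.

Take $k=\lfloor(1-t)k_{n,\epsilon}\rfloor$ with $0<t<1$. Then $k\to\infty$, $k=o(\log n)$, and eventually
$$(1+k\epsilon^2)^k\le(1+\epsilon^2\log n)^k\le n^{1-t}.$$
Truncate the estimated moments to $[-1,1]$ and form their covariance. Including the exceptional event for the first half, we obtain
$$\mathcal R(n,\epsilon)\le Ck\lambda^k+C^k\big(n^{-1/8}+n^{-t/2}\big)=\lambda^{(1+o(1))k}.$$
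Letting $t\to0$, $\mu'\to\mu$ and $\lambda\to\tan^2(\pi\mu/2)$ completes the proof. $\square$

## References

- [AAT07] S. Allassonnière, Y. Amit, and A. Trouvé. Towards a coherent statistical framework for dense deformable template estimation. *J. R. Stat. Soc. B*, 69:3–29, 2007.
- [ABL+19] E. Abbe, T. Bendory, W. Leeb, J. M. Pereira, N. Sharon, and A. Singer. Multireference alignment is easier with an aperiodic translation distribution. *IEEE Trans. Inform. Theory*, 65, 2019.
- [BDPW26] J. Beyhum, G. Dhaene, C. Pakel, and M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.
- [BEK+26] T. Bendory, D. Edidin, J. Katz, S. Kreymer, and N. Sharon. Provable orbit recovery over SO(3) from the non-uniform second moment. arXiv:2602.20590, 2026.
- [BGL13] J. Bigot, R. Gouet, and A. López. Geometric PCA of images. *SIAM J. Imaging Sci.*, 6, 2013. Statement numbers refer to the preprint of February 2012.
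- [CG22] J. Capitao-Miniconi and É. Gassiat. Deconvolution of spherical data corrupted with unknown noise. arXiv:2203.00654, 2022.
- [CL09] I. Castillo and J.-M. Loubes. Estimation of the distribution of random shifts deformation. *Math. Methods Statist.*, 18, 2009.
- [CL11] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041, 2011.
- [DATP17] L. Devilliers, S. Allassonnière, A. Trouvé, and X. Pennec. Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. *SIAM J. Imaging Sci.*, 10:1139–1169, 2017.
- [GLL22] É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 50, 2022.
- [KPT26] B. Kang, Y. Polyanskiy, and A. Teh. Function estimation in the empirical Bayes setting. arXiv:2601.18689, 2026.
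- [LNS99] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.
- [MHP17] N. Miolane, S. Holmes, and X. Pennec. Template shape estimation: correcting an asymptotic bias. *SIAM J. Imaging Sci.*, 10, 2017.
- [SVB10] M. Schwarz and S. Van Bellegem. Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.*, 80:236–241, 2010.
- [WY20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.
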